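\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Sg}{\mathcal S}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SL}{\mathrm{SL}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Question}{Question}
\newtheorem{Problem}{Problem}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{\LARGE\bf Switching Between Undirected Consensus Protocols:\\ Sharp Bounds on the Best Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $n$ agents can be brought to consensus, uniformly in the initial condition, by switching between given undirected linear protocols. Let $\rho_k$ be the maximum, over the convex hull of the Laplacians, of the mean of the $k$ smallest eigenvalues on the disagreement subspace. Thus $\rho_1$ is the best static rate, and $\rho_{n-1}$ depends only on the traces. For two protocols, no switching law has a rate above $\rho_1$ if $n\le3$, above $\rho_2$ if $n=4$, or above $\rho_{n-1}$ if $n\ge5$. These bounds are sharp: every protocol with a nonresonant spectrum has an arbitrarily weak partner with which the optimal rate equals the bound. The construction gives a controllable single-input bilinear system with symmetric matrices in every dimension $d\ge4$, contrary to a conjecture attributed to Jurdjevic and Kupka. We also find the exact optimal rate for any number of protocols on a connected graph, provided that each link can be activated alone. It is $\rho_1$ for paths, $\rho_2$ for cycles, $\rho_{n-2}$ for the other bipartite graphs, and $\rho_{n-1}$ for all remaining graphs.
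\end{abstract}

\section{Introduction}

In many multi-agent networks the communication pattern can be scheduled, and the schedule affects how quickly the agents agree. Ron, Margaliot and Branicky~\cite{RMB} posed the choice of schedule as an optimal control problem for the switched system
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t),\quad x(0)=x_0\in\R^n .
\end{equation}
Here $\sigma$ is piecewise constant with values in $\{1,\dots,r\}$, and every $A_i$ is Metzler and has zero row sums. For $n=2$ they found a complete answer: it is optimal to use a matrix of least trace. For $n=3$ and $r=2$ they described the structure of an optimal control. In higher dimensions their maximum principle gives a necessary condition, and they suggested computing bounds on the achievable rate numerically.

\begin{Definition}
The protocol $A_i$ is \emph{undirected} if it is symmetric. We then call $L_i:=-A_i$ a \emph{Laplacian}.
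\end{Definition}

All protocols below are undirected. We ask how far the explicit answer for $n=2$ extends.

\begin{Question}
How much faster than the best fixed mixture of the protocols can a switching law be?
\end{Question}

\begin{Question}
Can the best rate be determined by the traces alone when $n>2$? Are two protocols enough for this?
\end{Question}

Finding the best fixed mixture is a convex problem~\cite{SBXD}. Masuda~\cite{Masuda} showed that the order in which links are activated can be used to accelerate consensus. In discrete time, singular update matrices can even give consensus in finitely many steps~\cite{HSJ}. In~\eqref{eq:sw} this is impossible, as Liouville's formula bounds the rate in terms of the traces.

It is known that such a trace bound can be approached by adding a fast rotation, which mixes slow and fast modes~\cite{CDI}. For general sets of invertible matrices, Bochi and Morris~\cite[Thm.~3]{BM} showed that small perturbations of the set can mix all the modes up to its first index of domination. Our upper bounds use the same idea of mixing modes. However, the protocols cannot be perturbed during operation, and symmetric matrices contain no rotation. In fact, a conjecture attributed to Jurdjevic and Kupka~\cite{JK} (see~\cite{Sachkov}) asserts that $\dot z=(N+uB)z$, $u\in\R$, is never controllable on $\R^d\setminus\{0\}$ when $N$ and $B$ are symmetric. Invariant orthants prove this for $d=2,3$~\cite{Sachkov}. We know of no published resolution for $d\ge4$.

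This paper makes two main contributions. For $r=2$ and every $n$, we give a lower bound on the optimal cost, and pairs of protocols that attain it up to a factor independent of the final time (Thm.~\ref{thm:two}). The answer to Question~2 is affirmative for all $n\ge5$, and the conjecture fails for all $d\ge4$ (Cor.~\ref{cor:JK}). For any $r$, we give a lower bound that depends on the communication graph, and show that it is attained in the same sense whenever the graph is connected and each link can be activated alone (Thm.~\ref{thm:graph}).

We write $M'$ for the transpose, $\|M\|$ for the spectral norm, and $E_{pq}$ for the matrix units. The $i$th multiplicative compound $M^{(i)}$ is the map induced by $M$ on the $i$th exterior power. Its eigenvalues are the products of $i$ eigenvalues of $M$, and its norm is the product of the $i$ largest singular values of $M$. For a link $e=\{a,b\}$, let $h_e$ be the difference of the $a$th and $b$th coordinate vectors, and let $L_e:=h_eh_e'$.

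\section{Optimal control formulation}

Following~\cite{RMB}, we measure disagreement by $V(x):=x'Px$, where $P:=I-\frac1n1_n1_n'$, and relax~\eqref{eq:sw} to
\begin{equation}\label{eq:bil}
\dot x=-\Big(\sum_{i=1}^r u_i(t)L_i\Big)x,\quad u\in\U ,
\end{equation}
where $\U$ consists of the measurable controls with $u_i\ge0$ and $\sum_iu_i=1$.

Let $H:=1_n^\perp$ and $d:=n-1$. The subspace $H$ is invariant, and a bar denotes restriction to $H$. The transition matrix $\Phi(T,u)$ of~\eqref{eq:bil} fixes $1_n$ and satisfies $\|\bar\Phi(T,u)\|\le1$.

\begin{Problem}
For $T\ge0$, estimate
\[
J(T):=\inf_{u\in\U}\ \max_{V(x_0)=1}V(x(T,u))=\inf_{u\in\U}\|\bar\Phi(T,u)\|^2 .
\]
\end{Problem}

This is Problem~3 in~\cite{RMB}, with one control required to serve all initial conditions. We return to a known initial condition in Remark~\ref{rem:known}. Transition matrices of~\eqref{eq:bil} are limits of those of~\eqref{eq:sw}, so switching laws give the same infimum.

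For a Laplacian $L$, let $\mu_1(L)\le\dots\le\mu_d(L)$ be the eigenvalues of $\bar L$. Define
\[
\rho_k:=\max_{L\in\co[L_1,\dots,L_r]}\frac{\mu_1(L)+\dots+\mu_k(L)}{k},\quad 1\le k\le d .
\]
The function being maximized is concave, and
\[
\rho_1\le\rho_2\le\dots\le\rho_d=\max_i\tr(L_i)/d .
\]
A constant control gives $J(T)\le e^{-2\rho_1T}$. Liouville's formula and $\|\bar\Phi\|^d\ge\det\bar\Phi$ give $J(T)\ge e^{-2\rho_dT}$.

We seek an index $k$ and a constant $C$ such that, for all $T\ge0$,
\begin{align}
J(T)&\ge e^{-2\rho_kT},\label{eq:low}\\
J(T)&\le Ce^{-2\rho_kT}.\label{eq:up}
\end{align}
We then call $\rho_k$ the \emph{optimal rate}. Repeating a nearly optimal law for a large $T$ gives periodic switching laws with rates arbitrarily close to $\rho_k$.

\begin{Example}\label{ex:tri}
Let $n=r=3$, with $L_1=L_{\{1,2\}}$, $L_2=\varepsilon L_{\{2,3\}}$, $L_3=\varepsilon L_{\{1,3\}}$, and $0<\varepsilon\le1$. The vector $v=(1,1,-2)'$ spans the kernel of $\bar L_1$ and shows that $\rho_1\le3\varepsilon/2$. On the other hand, $\rho_2=1$.

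Apply $L_2$ for time $(\ln5)/(2\varepsilon)$ and then $L_3$ for time $(\ln9)/(2\varepsilon)$. The resulting transition matrix $W$ maps $(0,0,1)'$ to $(4/15,2/5,1/3)'$, so $v'Wv=0$. Hence
$\|e^{-t\bar L_1}\bar We^{-t\bar L_1}\|=O(e^{-2t})$.
This schedule lasts $2t$ plus a constant, so the optimal rate is $\rho_2$, however small $\varepsilon$ is.
\end{Example}

\section{Main results}

\subsection{A bound for symmetric positive systems}

Our lower bounds rest on a weighted form of an estimate of Mierczy\'nski~\cite[Prop.~1.1]{Mier}.

\begin{Lemma}\label{lem:pos}
Let $M(t)$ be bounded, measurable, symmetric and Metzler, and let $\dot Y=MY$, $Y(0)=I$. Then
\[
\|Y(T)\|\ge\exp\Big(\lambda_{\max}\Big(\int_0^TM(t)\,dt\Big)\Big).
\]
\end{Lemma}

\begin{IEEEproof}
Let $v$ be a unit vector with positive entries. Then $y(t):=Y(t)v$ has positive entries, and
\begin{align*}
\frac{d}{dt}\sum_pv_p^2\ln y_p
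&=\sum_pM_{pp}v_p^2+\sum_{p<q}M_{pq}\Big(v_p^2\frac{y_q}{y_p}+v_q^2\frac{y_p}{y_q}\Big)\\
&\ge v'Mv .
\end{align*}
By concavity of the logarithm,
\[
\ln\|y(T)\|^2\ge\sum_pv_p^2\ln\frac{y_p(T)^2}{v_p^2}\ge2\int_0^Tv'M(t)v\,dt .
\]
Now let $v$ tend to a nonnegative leading eigenvector of the Metzler matrix $\int_0^TM$.
\end{IEEEproof}

\subsection{The case $r=2$}

Call a symmetric $d\times d$ matrix with eigenvalues $b_1,\dots,b_d$ \emph{nonresonant} if the $d(d-1)$ differences $b_p-b_q$, $p\ne q$, are pairwise distinct. This is a generic condition.

\begin{Theorem}\label{thm:two}
Suppose that $r=2$, and let
\[
k:=\begin{cases}1,&n=2,3,\\ 2,&n=4,\\ n-1,&n\ge5.\end{cases}
\]
\begin{enumerate}
\item[(a)] Every pair of Laplacians satisfies~\eqref{eq:low}.
\item[(b)] Let $L_1$ be any Laplacian with $\bar L_1$ nonresonant. There is a Laplacian $L_2$ such that, for every $\delta>0$, the pair $(L_1,\delta L_2)$ satisfies~\eqref{eq:up}, with $C$ depending on the pair. The same holds with $(L_1,L_2)$ replaced by any sufficiently close pair of Laplacians. For $n\ge5$, the bound is achieved by switching laws whose number of switches is bounded independently of $T$.
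\end{enumerate}
\end{Theorem}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:two}(a)]
For $n=2$ and $n\ge5$ this is Liouville's bound. For $n=3,4$ we use the sign argument behind the invariant orthants in~\cite{Sachkov}. Work in an orthonormal eigenbasis of $\bar L_1$. By changing the signs of basis vectors, we can make the off-diagonal entries of $\bar L_2$ nonpositive if $d=2$, and either all nonpositive or all nonnegative if $d=3$.

Fix a control, and let $\hat L\in\co[L_1,L_2]$ be the average of $u_1L_1+u_2L_2$ over $[0,T]$. In the nonpositive case, Lemma~\ref{lem:pos} gives
$\|\bar\Phi\|\ge e^{-T\mu_1(\hat L)}\ge e^{-\rho_1T}\ge e^{-\rho_kT}$.

In the remaining case $d=3$, and the lemma applies to $(\bar\Phi^{-1})'$, which solves $\dot Y=(u_1\bar L_1+u_2\bar L_2)Y$. The product of the two largest singular values of $\bar\Phi$ is $\|\bar\Phi^{-1}\|\det\bar\Phi$. Thus
\[
\|\bar\Phi\|^2\ge e^{T\mu_3(\hat L)-T\tr(\hat L)}\ge e^{-2\rho_2T}.
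\]
\end{IEEEproof}

For part~(b) we first work with many nonsymmetric matrices, and then encode them in two symmetric ones. For a finite family $\X$ of traceless $d\times d$ matrices, let $S(\X)$ be the semigroup of finite products of the matrices $e^{tX}$, with $X\in\X$ and $t\ge0$.

\begin{Definition}
For $d\ge4$, the family $\X$ is \emph{rich} if $S(\X)=\SL_d(\R)$. For $d=3$, it is \emph{rich} if for every $v\ne0$ there is $W\in S(\X)$ with $v'Wv<0$.
\end{Definition}

The next lemma is a standard robustness property (cf.~\cite{Suss}).

\begin{Lemma}\label{lem:open}
If $\X$ is rich, then so is (i)~every sufficiently small traceless perturbation of $\X$; and (ii)~every finite traceless family whose nonnegative linear combinations include $\X$.
\end{Lemma}

\begin{IEEEproof}
In both cases each curve $t\mapsto e^{tX}$, $X\in\X$, is approximated in $C^1$ on compact subsets of $[0,\infty)$ by curves in the new semigroup. In case~(ii) this follows from the Lie product formula, which converges locally uniformly for complex $t$.

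If $d=3$, then by compactness finitely many products $W$ serve all unit vectors $v$, and the strict inequalities survive the approximation.

Let $d\ge4$. The images of the countably many maps
\[
(t_1,\dots,t_\nu)\mapsto e^{t_1X_1}\cdots e^{t_\nu X_\nu},\quad t_l>0,\ X_l\in\X,
\]
cover $\SL_d(\R)$. By Sard's theorem, one of them is a submersion at some point. After appending a product equal to the inverse of its value there, we may assume that this value is $I$. The image of any map that is $C^1$-close to it near this point contains a neighborhood of $I$. A subsemigroup of a connected group that contains a neighborhood of $I$ is the whole group.
\end{IEEEproof}

\begin{Lemma}\label{lem:signs}
For every $d\ge3$ there are signs $s_{pq}=s_{qp}\in\{-1,1\}$ such that $\{s_{pq}E_{pq}:p\ne q\}$ is rich.
\end{Lemma}

\begin{IEEEproof}
The semigroup $S$ of this family is generated by the matrices $I+ts_{pq}E_{pq}$, $t\ge0$.

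For $d=3$, take all signs negative. Up to a permutation of the coordinates and a change of sign, a nonzero $v$ either has $v_1v_2>0$, or equals $(a,-b,0)'$ with $a>0$ and $b\ge0$. In the first case take $W=I-tE_{12}$. In the second take $W=(I-tE_{13})(I-tE_{32})(I-tE_{21})$, which gives $v'Wv=-a^2t^3+O(t^2)$. In both cases $v'Wv<0$ for large $t$.

For $d\ge4$, take $s_{13}=s_{31}=s_{34}=s_{43}=-1$ and all other signs positive. Consider the following matrices, acting on the first four coordinates:
\begin{align*}
Z_1&:=(I-4E_{43})(I+E_{41})(I+E_{32}),\\
Z_2&:=(I+E_{24})(I+4E_{12})(I-2E_{13}).
\end{align*}
All six factors are in $S$. The characteristic polynomial of $Z_1Z_2$ is $\det(\xi Z_1^{-1}-Z_2)$, which equals
\begin{align*}
&\det\begin{bmatrix}
\xi-1&-4&2&0\\
0&\xi-1&0&-1\\
0&-\xi&\xi-1&0\\
-\xi&0&4\xi&\xi-1
\end{bmatrix}\\
&\qquad=(\xi-1)^4+4\xi(\xi-1)^2+2\xi^2=\xi^4+1 .
\end{align*}
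Hence $(Z_1Z_2)^8=I$. Cyclic rearrangement of this identity shows that the inverse of each factor is in $S$. In particular, $I+tE_{pq}\in S$ for \emph{all real} $t$ when $(p,q)$ is one of $(1,3),(3,2),(2,4),(4,1)$.

For distinct $p,q,m$, the group commutator of $I+tE_{pq}$ and $I+E_{qm}$ is $I+tE_{pm}$. So $S$ contains all the matrices $I+tE_{pq}$ with distinct $p,q\le4$, and these generate $\SL_4(\R)$. Conjugation by $\diag(-1,-1,1,\dots,1)\in S$ now gives $I+tE_{1q},\,I+tE_{q1}\in S$ for all real $t$ and $q>4$. Taking commutators again yields $S=\SL_d(\R)$.
\end{IEEEproof}

The next result is the key step. Gaussian weights store all the matrices $s_{pq}E_{pq}$ in a single symmetric matrix, and conjugation retrieves any one of them.

\begin{Proposition}\label{prop:gauss}
Let $d\ge3$, and let $B=\diag(b_1,\dots,b_d)$ be traceless and nonresonant. Let $N$ be the symmetric matrix with zero diagonal and
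\[
N_{pq}:=s_{pq}\exp(-K(b_p-b_q)^2),\quad p\ne q .
\]
For every sufficiently large $K$ there is $\varepsilon>0$ such that the pairs $\{B,-B+\varepsilon N\}$ and $\{B+\varepsilon N,-B+\varepsilon N\}$ are both rich.
\end{Proposition}

\begin{IEEEproof}
Fix $p\ne q$ and put $\omega:=b_p-b_q$. The matrix
\[
X_{pq}:=e^{-K\omega^2}e^{2K\omega B}Ne^{-2K\omega B}
\]
has zero diagonal, and for $i\ne j$ its $(i,j)$ entry is
\[
s_{ij}\exp(-K(b_i-b_j-\omega)^2).
\]
By nonresonance, $X_{pq}\to s_{pq}E_{pq}$ as $K\to\infty$. By Lemmas~\ref{lem:open}(i) and~\ref{lem:signs}, the family $\{X_{pq}\}$ is rich for large $K$. Its semigroup is contained in $S(\{B,-B,N\})$, so $\{B,-B,N\}$ is rich.

For small $\varepsilon$, Lemma~\ref{lem:open}(i) shows that each of the two pairs becomes rich when $N$ is added to it. Since $N$ is a positive multiple of the sum of the pair, Lemma~\ref{lem:open}(ii) completes the proof.
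\end{IEEEproof}

The second pair gives the following.

\begin{Corollary}\label{cor:JK}
For every $d\ge4$ there are symmetric traceless matrices $N,B$ such that $\dot z=(N+uB)z$ is controllable on $\SL_d(\R)$, and hence on $\R^d\setminus\{0\}$. Piecewise constant controls with two values $\pm1/\varepsilon$ suffice.
\end{Corollary}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:two}(b)]
For $n\le3$ a constant control suffices, for any pair. Let $n\ge4$. Work in an orthonormal eigenbasis of $\bar L_1$, let $B$ be the traceless part of $-\bar L_1$, and take $N,\varepsilon$ from Prop.~\ref{prop:gauss}. Define the symmetric matrix $L_2$ by
\[
L_21_n=0,\qquad \bar L_2=cI+B-\varepsilon N .
\]
Then $L_2$ is $cP$ plus a fixed matrix. The off-diagonal entries of $P$ are $-1/n$, so $L_2$ is a Laplacian for large $c$.

The traceless parts of $-\bar L_1$ and $-\bar L_2$ form a rich pair. This persists under small perturbations, and it is the only property used below. For every $\delta>0$, each element of the semigroup of this pair is a positive multiple of the matrix $\bar\Phi$ of some switching law for $(L_1,\delta L_2)$. Since $J\le1$, it is enough to prove~\eqref{eq:up} for large $T$.

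Let $n\ge5$, and let $L$ be whichever of $L_1,\delta L_2$ has the larger trace. Let $R\in\SL_d(\R)$ permute an orthonormal eigenbasis of $\bar L$ cyclically, up to signs. Some switching law, of duration $\tau$, has $\bar\Phi=\gamma R$ with $0<\gamma\le1$. Every basis vector visits every position once in $d$ steps, so
\[
(\gamma Re^{-t\bar L})^d=\pm\gamma^de^{-t\tr(L)}I .
\]
Taking $t=T/d-\tau$ gives $J(T)\le e^{-2\rho_d(T-d\tau)}$.

Let $n=4$. Let $L$ attain $\rho_2$, and let $v$ be an eigenvector of $\bar L$ for $\mu_1(L)$. Some switching law has $v'\bar\Phi v<0$. Shrinking all its durations continuously to zero, we find a law, of duration $\tau$, with $v'\bar\Phi v=0$. Take an orthonormal eigenbasis of $\bar L$ that starts with a multiple of $v$. In this basis every entry of $e^{-t\bar L}\bar\Phi e^{-t\bar L}$ has modulus at most $e^{-t(\mu_1(L)+\mu_2(L))}$. Taking $t=(T-\tau)/2$ gives~\eqref{eq:up}.
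\end{IEEEproof}

\begin{Example}
Let $n\ge4$. Let $P_m$ be the orthogonal projection onto the zero-sum vectors supported on the first $m$ agents. This is a Laplacian, and so is
\[
L_1:=\sum_{m=2}^{n-1}2^{n-1-m}P_m .
\]
Here $\mu_p(L_1)=2^{p-1}-1$, so $\bar L_1$ is nonresonant. Agent $n$ is isolated in $L_1$. For the pair in Thm.~\ref{thm:two}(b), the best static rate is at most $\delta\|L_2\|$, whereas the optimal rate is at least $1/2$ for every $\delta>0$. Thus switching between two undirected protocols gains nothing in $J$ for $n\le3$, and can improve the rate by an arbitrarily large factor for each $n\ge4$.
\end{Example}

\begin{Remark}
Some assumption on $L_1$ is needed. If $L_1$ has rank one, the Lanczos process gives an orthonormal basis in which $\bar L_1$ is diagonal and $\bar L_2$ is tridiagonal with nonpositive off-diagonal entries. Lemma~\ref{lem:pos} then gives $J(T)=e^{-2\rho_1T}$, for every second protocol.
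\end{Remark}

\begin{Remark}\label{rem:known}
For the pairs constructed above with $n\ge5$, we also obtain the order of the optimal cost for a \emph{known} $x_0$ with $V(x_0)>0$. Let $\Lambda$ be the largest eigenvalue of the two Laplacians. Then $\dot V\ge-2\Lambda V$. Conversely, $Px_0$ can be steered in finite time to an eigenvector for $\Lambda$, after which the corresponding protocol is used. Hence $\min_uV(x(T,u))$ lies between two positive constant multiples of $e^{-2\Lambda T}$.
\end{Remark}

\subsection{Switching individual links}

Now let $r$ be arbitrary. Let $G$ be the graph whose edges are the links that have positive weight in at least one protocol.

\begin{Theorem}\label{thm:graph}
Suppose that $G$ is connected, and let
\[
k:=\begin{cases}
1,&G\text{ is a path},\\
2,&G\text{ is a cycle},\\
n-2,&G\text{ is any other bipartite graph},\\
n-1,&\text{otherwise}.
\end{cases}
\]
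\begin{enumerate}
\item[(a)] The lower bound~\eqref{eq:low} holds.
\item[(b)] If for every edge $e$ of $G$ some $L_i$ is a positive multiple of $L_e$, then~\eqref{eq:up} holds as well.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:graph}(a)]
Put $A(t):=-\sum_iu_i(t)L_i$. The compound $\Phi^{(k+1)}$ solves $\dot Y=A^{[k+1]}Y$, where $A^{[k+1]}$ is the additive compound~\cite{Muld}. This matrix is symmetric and linear in $A$, and its eigenvalues are the sums of $k+1$ eigenvalues of $A$. Its rows and columns are indexed by sets of $k+1$ agents. The entry for two different sets $F\cup\{a\}$ and $F\cup\{b\}$ is $(-1)^\ell A_{ab}$, where $\ell$ counts the elements of $F$ between $a$ and $b$. All other off-diagonal entries vanish.

We claim that $A^{[k+1]}$ is Metzler after a change of signs that depends only on $G$. For paths and cycles this is classical~\cite{Schwarz}: numbering the agents in order gives $\ell=0$, except for the edge $\{1,n\}$ of a cycle, where $\ell=2$. In the bipartite case each index set omits one agent, and $\ell=|a-b|-1$. Let $\chi(a)=\pm1$ describe the bipartition, and give the set that omits $a$ the sign $(-1)^a\chi(a)$. The entry of an edge $\{a,b\}$ then has sign
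\[
(-1)^{|a-b|-1}(-1)^{a+b}\chi(a)\chi(b)=1 .
\]
In the last case $A^{[k+1]}$ is a scalar. This proves the claim.

Let $\hat L$ be the time average of $-A$. The singular values of $\Phi$ are $1$ and those of $\bar\Phi$, so Lemma~\ref{lem:pos} yields
\[
\|\bar\Phi\|^k\ge\|\Phi^{(k+1)}\|\ge e^{-T(\mu_1(\hat L)+\dots+\mu_k(\hat L))}\ge e^{-k\rho_kT}.
\]
\end{IEEEproof}

Assume for the rest of this subsection that each link can be activated alone. Write $L(w):=\sum_ew_eL_e$, and let $\Sg$ be the set of finite products of the matrices $e^{-\bar L(w)}$, $w\ge0$. Each such factor is produced by a constant control, in a time that is linear in $w$.

Example~\ref{ex:tri} cancelled one matrix entry. We now need $k-1$ simultaneous cancellations. We obtain them from the sign change of an eigenvector around a conical intersection of eigenvalues~\cite{HLH}. Such intersections were used in~\cite{BGRS} to prove controllability of quantum systems.

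\subsubsection{Conical intersections}

For a symmetric operator with eigenvalues $\mu_1\le\mu_2\le\cdots$, say that \emph{gap $i$ is open} if $\mu_i<\mu_{i+1}$.

\begin{Definition}
A \emph{$j$-twist} on a subspace $U\subseteq H$ is a continuous family of positive-definite operators on $U$, indexed by the closed unit disc, such that: all gaps other than $j$ are open on the disc; gap $j$ is open on the boundary circle; and a unit eigenvector for $\mu_j$, continued once around this circle, returns with the opposite sign.
\end{Definition}

\begin{Lemma}\label{lem:twist}
For every $1\le j<k$ there is a $j$-twist on $H$ of the form $\bar L(w(z))$, with $w(z)\ge0$ continuous.
\end{Lemma}

\begin{IEEEproof}
Write $L|_U$ for the operator on $U$ defined by the quadratic form $x'Lx$, $x\in U$.

\emph{Creating a twist.} Let $w^0$ be positive on an edge set $F$ and zero elsewhere. Suppose that $L(w^0)|_U$ is positive-definite, that its eigenvalues have multiplicity at most two, and that $\mu_j=\mu_{j+1}$. Suppose also that the traceless parts of $L(g)$ on the two-dimensional eigenspaces can be prescribed independently by the choice of $g\in\R^F$. Choose $g(z)$, real-affine in $z$, so that this part is
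\[
\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{bmatrix}
\]
on the eigenspace of $\mu_j$, and is a fixed nonzero matrix on the others. The eigenvectors of the displayed matrix turn by $\pi$ as $z$ goes around the circle. By first-order perturbation theory, $L(w^0+\eta g(z))|_U$ is a $j$-twist for small $\eta>0$.

\emph{Extending a twist.} Let $L(w(z))|_U$ be a $j$-twist. We use two operations.

(S) Suppose that $U=\tilde U\cap h_e^\perp$ has codimension one in $\tilde U$. As $\gamma\to\infty$, the block inversion formula shows that the inverse of $(L(w(z))+\gamma L_e)|_{\tilde U}$ tends uniformly to $(L(w(z))|_U)^{-1}\oplus0$. So adding the \emph{strong} edge $e$ gives a $j$-twist on $\tilde U$, with one new simple eigenvalue at the top.

(W) Suppose that $U$ is spanned by the vectors $h_f$ of the edges used by $w$, and that $h_e\notin U$. As $\eta\downarrow0$, the operator $L(w(z))+\eta L_e$ on $U+\R h_e$ tends uniformly to $L(w(z))|_U\oplus0$. So adding the \emph{weak} edge $e$ gives a $(j+1)$-twist, with one new simple eigenvalue at the bottom.

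\emph{Case 1: $G$ has a vertex of degree at least three, and $j\le n-3$.} Let $F$ consist of three edges at this vertex, and extend $F$ to a spanning tree. Declare $j-1$ of the other $n-4$ tree edges weak, and the rest strong. The four endpoints of $F$ lie in different components of the forest of strong edges. Let their sizes be $m_0,\dots,m_3$, with index $0$ for the central vertex.

Let $U$ consist of the zero-sum vectors that have constant values $x_0,\dots,x_3$ on these components and vanish elsewhere. The weights $m_1,m_2,m_3$ on $F$ give the form
\[
\sum_{a=1}^3m_a(x_a-x_0)^2=\|x\|^2+\Big(\sum_{a=0}^3m_a\Big)x_0^2 .
\]
Thus $\mu_1=\mu_2=1<\mu_3$, with eigenspace $\{x_0=0\}$. On this plane the three edges give the forms $x_1^2,x_2^2,x_3^2$. These are squares of pairwise independent linear forms, so they span all quadratic forms. We obtain a $1$-twist on $U$. Applying (S) to the strong edges one at a time gives a $1$-twist on the span of the vectors $h_e$ of $F$ and the strong edges. Applying (W) to the weak edges gives a $j$-twist on $H$.

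\emph{Case 2: $G$ is a cycle, and $j=1$.} Let $F$ be any three edges, and declare the others strong. Deleting $F$ leaves three paths, of sizes $m_1,m_2,m_3$. Let $U$ be the plane of zero-sum vectors that are constant on each path. The weights $m_am_b$ give the form $n\|x\|^2$ on $U$, and the three forms $(x_a-x_b)^2$ span all quadratic forms. We obtain a $1$-twist on $U$, and (S) extends it to $H$.

\emph{Case 3: $G$ contains a cycle of odd length $m=2q+1$, and $j=n-2$.} Let $F$ be this cycle, with unit weights, and let $U$ be the zero-sum vectors supported on it. The eigenvalues are $2-2\cos(2\pi a/m)$, $a=1,\dots,q$, each of them double. Identify the $a$th eigenspace with $\mathbb C$ through its cosine and sine basis, and put $\zeta:=e^{2\pi\mathrm i/m}$. The vector of the $l$th edge projects to $c_a\zeta^{al}$, with $c_a\ne0$. So the traceless part of $L(g)$ on this eigenspace is represented by
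\[
\frac{c_a^2}{2}\sum_lg_l\zeta^{2al}.
\]
The residues $\pm2a$ modulo $m$ are distinct and nonzero. Hence these $q$ Fourier coefficients of the real vector $g$ can be prescribed independently. The top eigenvalue gives an $(m-2)$-twist on $U$. Attaching the other $n-m$ agents by (W) gives an $(n-2)$-twist on $H$.

A connected graph that is neither a path nor a cycle has a vertex of degree at least three, so these cases cover all $j<k$.
\end{IEEEproof}

We also need to join twists without losing their leading terms.

\begin{Lemma}\label{lem:join}
Given nonzero $\varphi_i,\psi_i\in\wedge^iH$, $i=1,\dots,k$, there is $Q\in\Sg$ with $\psi_i'Q^{(i)}\varphi_i\ne0$ for all $i$.
\end{Lemma}

\begin{IEEEproof}
The matrix $I-(1-s)\bar L_e/2$ is in $\Sg$ for $0<s\le1$. It is the identity for $s=1$, and it swaps the endpoints of $e$ for $s=-1$. As $G$ is connected, there is a product $Q(s_1,\dots,s_\nu)$ of such matrices that yields every permutation of the agents for some $s\in\{-1,1\}^\nu$. The symmetric group acts irreducibly on $\wedge^iH$~\cite[Prop.~3.12]{FH}. So none of the polynomials $\psi_i'Q(s)^{(i)}\varphi_i$ vanishes identically, and their product is nonzero somewhere in $(0,1)^\nu$.
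\end{IEEEproof}

\subsubsection{Equalizing the slow modes}

\begin{Proposition}\label{prop:eq}
There are constants $C$ and $\tau_0$ such that for every invertible operator $D$ on $H$ there is $W\in\Sg$, produced in time at most $\tau_0$, with
\[
\|(WD)^k\|\le C\|D^{(k)}\|.
\]
\end{Proposition}

\begin{IEEEproof}
For $k=1$ take $W=I$. Let $k\ge2$. For $i<k$, let $\Theta_i$ be the union of the faces $\theta_i=0$ and $\theta_i=1$ of the cube $[0,1]^{k-1}$. Let $\Theta_k$ be the whole cube.

\emph{Step 1: loops.} Fix $j<k$, and let $\bar L(w(z))$ be a $j$-twist. Wherever gap $i$ is open, or $i=d$, let $\varphi_i(z)$ be the wedge product of the first $i$ orthonormal eigenvectors. It is defined up to sign. As $\tau\to\infty$, the $i$th compound of $e^{-\tau\bar L(w(z))}$, divided by its norm, tends to $\varphi_i(z)\varphi_i(z)'$. The convergence is uniform on compact sets of such $z$.

For $s\in[0,1]$, put $z_l:=1-s+se^{2\pi\mathrm il/\nu}$, $l=0,\dots,\nu$, and
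\[
R_j(s):=e^{-\tau\bar L(w(z_\nu))}\cdots e^{-\tau\bar L(w(z_0))}.
\]
Note that $z_0=z_\nu=1$. After division by the product of the norms of its factors, $R_j(s)^{(i)}$ tends to $\alpha_{ij}(s)\varphi_i(1)\varphi_i(1)'$, where
\[
\alpha_{ij}(s):=\prod_{l=0}^{\nu-1}\varphi_i(z_{l+1})'\varphi_i(z_l),\qquad\varphi_i(z_\nu)=\varphi_i(z_0).
\]
This holds uniformly in $s\in[0,1]$ if $i\ne j$, and for $s\in\{0,1\}$ if $i=j$.

Fix a large $\nu$. For $i\ne j$, the vector $\varphi_i$ can be chosen continuously on the disc, so $\alpha_{ij}$ is continuous and positive. Clearly $\alpha_{jj}(0)=1$. The first $j-1$ eigenvectors can be chosen continuously on the disc, while the $j$th changes sign around the circle. So $\varphi_j$ changes sign, and $\alpha_{jj}(1)<0$.

\emph{Step 2: joining the loops.} By Lemma~\ref{lem:join}, we can choose $Q_1,\dots,Q_{k-2}\in\Sg$, independent of $\tau$, so that
\[
R(\theta):=R_{k-1}(\theta_{k-1})Q_{k-2}\cdots Q_1R_1(\theta_1)
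\]
has the following property. For each $i\le k$, a positive multiple of $R(\theta)^{(i)}$ tends uniformly on $\Theta_i$ to $\beta_i(\theta)\psi_i\varphi_i'$. Here $\varphi_i$ and $\psi_i$ are the vectors $\varphi_i(1)$ of the first and last twists, and $\beta_i$ is continuous and nowhere zero. For $i<k$, the function $\beta_i$ has opposite signs on the two faces of $\Theta_i$.

Fix operators $Y_i$ of norm one on $\wedge^iH$, $i=1,\dots,k$. The set of all such tuples is compact. It is therefore enough to find $C$ and $\tau_0$ that work whenever $D^{(i)}/\|D^{(i)}\|$ is sufficiently close to $Y_i$ for every $i$.

Use Lemma~\ref{lem:join} to choose $\tilde Q\in\Sg$ with $Y_i\tilde Q^{(i)}\psi_i\ne0$ for all $i$, and then $Q\in\Sg$ with
\[
\gamma_i:=\varphi_i'Q^{(i)}Y_i\tilde Q^{(i)}\psi_i\ne0\quad\text{for all }i.
\]
Put $W(\theta):=\tilde QR(\theta)Q$ and $M(\theta):=W(\theta)D$. Fix a large $\tau$ and a small neighborhood of $(Y_i)$. This fixes a bound $\tau_0$ on the time needed for $W(\theta)$. On $\Theta_i$, a positive multiple of $M^{(i)}$ is uniformly close to
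\[
\beta_i(\theta)\,\tilde Q^{(i)}\psi_i\varphi_i'Q^{(i)}Y_i .
\]
These operators form a compact family. They have rank one and nonzero trace $\beta_i(\theta)\gamma_i$. Consequently, on $\Theta_i$:
\begin{itemize}
\item $M^{(i)}$ has a simple real eigenvalue $\lambda_i$ with the sign of $\beta_i(\theta)\gamma_i$, and $|\lambda_i|$ exceeds the sum of the moduli of its other eigenvalues;
\item $\|M^{(i)}\|\le C|\lambda_i|$, and the spectral projection for $\lambda_i$ has norm at most $C$.
\end{itemize}
Here and below, $C$ denotes constants that are independent of $\theta$ and of $D$ in the chosen neighborhood.

\emph{Step 3: cancellation.} Order the eigenvalues of $M(\theta)$ so that $|\xi_1|\ge\dots\ge|\xi_d|$. On $\Theta_i$ we have $\lambda_i=\xi_1\cdots\xi_i$. Taking $i=k$ shows that, if $k<d$, then $|\xi_k|>|\xi_{k+1}|$ on the whole cube. So the elementary symmetric functions $f_i(\theta)$ of $\xi_1,\dots,\xi_k$ are real and continuous.

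On $\Theta_i$, the number $f_i$ is the sum of $\lambda_i$ and some of the other eigenvalues of $M^{(i)}$, so it has the sign of $\lambda_i$. For each $i<k$, it therefore has opposite signs on the faces $\theta_i=0$ and $\theta_i=1$. By the Poincar\'e--Miranda theorem~\cite{Kulpa}, continuous functions $f_1,\dots,f_{k-1}$ with this property have a common zero. Fix $\theta$ to be such a zero. Then
\[
(\xi-\xi_1)\cdots(\xi-\xi_k)=\xi^k-c,\qquad|c|=|\lambda_k| .
\]

\emph{Step 4: the norm.} Let $\Pi$ be the spectral projection of $M$ for $\xi_1,\dots,\xi_k$. Let $M_+$ and $M_-$ be the restrictions of $M$ to its range and kernel. By the Cayley--Hamilton theorem, $M_+^k=cI$.

Suppose that $k<d$. The spectral projection for $\lambda_k$ is $\Pi^{(k)}$. The nonzero singular values of a projection are at least one, so $\|\Pi\|\le\|\Pi^{(k)}\|\le C$. At the cost of a constant factor, we may thus use the norm $(\|\Pi x\|^2+\|x-\Pi x\|^2)^{1/2}$, in which the range and kernel are orthogonal. One diagonal block of $M^{(k)}$ is $M_+^{(k-1)}\otimes M_-$, and the eigenvalues of $M_+^{(k-1)}$ have modulus $|c|^{(k-1)/k}$. Hence
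\[
|c|^{(k-1)/k}\|M_-\|\le\|M^{(k)}\|\le C|c| ,
\]
so $\|M_-^k\|\le C|c|$.

Thus $\|M^k\|\le C|c|$, both for $k<d$ and for $k=d$. Finally, $|c|\le\|M^{(k)}\|\le\|D^{(k)}\|$ in the original norm, because $\|W\|\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:graph}(b)]
We may assume that $T\ge k\tau_0$. Let $L$ attain $\rho_k$, and apply Prop.~\ref{prop:eq} to $D=e^{-t\bar L}$ with $t=T/k-\tau_0$. Then $\|D^{(k)}\|=e^{-\rho_k(T-k\tau_0)}$, and $(WD)^k$ is produced in time at most $T$. Since $V$ never increases, any control may be used for the remaining time.
\end{IEEEproof}

\begin{Example}
Let the protocols be all the subgraphs of a connected graph $G$ with $m$ edges of unit weight. By monotonicity of eigenvalues, every $\rho_k$ is attained at the Laplacian $L$ of $G$. The optimal rate is therefore
\[
\begin{cases}
2-2\cos(\pi/n),&\text{for a path},\\
2-2\cos(2\pi/n),&\text{for a cycle},\\
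(2m-\mu_d(L))/(n-2),&\text{for other bipartite graphs},\\
2m/(n-1),&\text{otherwise}.
\end{cases}
\]
For instance, add the single edge $\{1,3\}$ to the path on $n\ge4$ agents. By interlacing, the best static rate remains $O(n^{-2})$. The optimal rate rises to $2n/(n-1)>2$.
\end{Example}

\subsection{The transient}

The gains above require a long horizon.

\begin{Proposition}\label{prop:trans}
For any undirected protocols, $J(T)\ge1/4$ whenever $\rho_1T\le1/2$.
\end{Proposition}

\begin{IEEEproof}
Fix a control and put $L(t):=\sum_iu_i(t)L_i$. Let $v\in H$ be a unit eigenvector for the eigenvalue $\mu_1$ of the time average of $L(t)$. The solution with $x(0)=v$ satisfies
\[
\frac{d}{dt}\|x-v\|^2=-2\Big(x-\frac v2\Big)'L\Big(x-\frac v2\Big)+\frac12v'Lv\le\frac12v'Lv .
\]
Hence $\|x(T)-v\|^2\le\rho_1T/2\le1/4$, and $\|x(T)\|\ge1/2$.
\end{IEEEproof}

\section{Discussion}

For two agents, the best rate of convergence is read off from the traces of the protocols~\cite{RMB}. For two undirected protocols and three or four agents, a sign structure forces the bounds $\rho_1$ and $\rho_2$, which can be smaller than the trace bound. From five agents on there is no such general obstruction, and the trace bound is the optimal rate on a nonempty open set of pairs.

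When each link of a connected graph can be activated alone, the only obstructions are paths, cycles and bipartiteness. In all cases the optimal rate is the value of a convex program, so it provides a computable benchmark of the kind proposed in~\cite{RMB}.

The schedules constructed here are centralized and depend on exact cancellations. The constant $C$ in~\eqref{eq:up} is not explicit, and Prop.~\ref{prop:trans} shows that $C\ge\frac14e^{\rho_k/\rho_1}$ when $\rho_1>0$. It would be useful to have upper bounds on $C$, and to know what rate survives small errors in the switching times. We have also not characterized all the pairs that attain the bound in Thm.~\ref{thm:two}, nor treated directed protocols.

\end{document}
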